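# A SHORT PROOF OF CONSISTENCY AND ASYMPTOTIC NORMALITY FOR THE KOOPMAN EIGENVALUE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An eigenvalue of the stochastic Koopman operator can be estimated from one trajectory by an empirical Rayleigh quotient. The main theorem of the KoopSDE paper states that this estimator is strongly consistent and asymptotically normal from almost every initial state. The existing arguments quote a martingale central limit theorem and then verify a condition on large increments, using a Lindeberg truncation, a maximal inequality, or an operator ergodic theorem. We prove the full theorem with neither step. Our argument stops McLeish's complex product before the accumulated conditional variance exceeds a fixed level, which bounds the product in $L^2$ in one line. All that remains is to apply Birkhoff's theorem to four averages.

## 1 INTRODUCTION

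The decay rates of a stochastic dynamical system are encoded in its Koopman eigenvalues. In practice they must often be estimated from a single trajectory that does not start in equilibrium.

Consider a diffusion

$$dX_t=\boldsymbol b(X_t)\,dt+\boldsymbol\sigma(X_t)\,dB_t \tag{1}$$

with invariant probability measure $\mu$, observed at times $0,\tau,2\tau,\dots$. KoopSDE (Anonymous, 2027) estimates the eigenvalue of an eigenfunction $\phi$ by regressing each observed value of $\phi$ on the preceding one. Theorem 5.2 of that paper, the only theorem in its main text, gives a strong law and a central limit theorem (CLT) for this estimator.

The difficult part is that the CLT is *quenched*: it holds from $\mu$-almost every fixed initial state. Almost-sure statements pass immediately from the stationary chain to almost every initial state. Bounds on expectations that are uniform in the sample size do not. Existing proofs fall into two groups, according to whether they verify a conditional Lindeberg condition or establish such a bound for the largest increment. Both groups then invoke a general martingale CLT.

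**Table 1:** What each proof of the quenched martingale limit needs in addition to laws of large numbers along the trajectory.

| Work | Quoted martingale CLT | Condition on large increments | Tool used to verify it |
|---|---|---|---|
| Anonymous (2027) | Lindeberg form | Conditional Lindeberg | Family of truncations, double limit |
| Volný & Woodroofe (2010) | McLeish–Lachout | Normalized maximum tends to $0$ in $L^1$ | Maximal ergodic theorem |
| Barrera et al. (2015) | Gaenssler–Haeusler | Normalized maximum is uniformly integrable | Hopf's operator ergodic theorem |
| **This paper** | **None** | **None** | **None** |

Our contributions are the following.

- **Direct argument.** We derive the Gaussian limit from two laws of large numbers by a short computation of the characteristic function (Lemma 4.1).
- **Full strength.** We obtain every conclusion of the KoopSDE theorem under its original hypotheses (Theorem 5.1). We do not assume mixing, reversibility, a stationary start, or positive limiting variance, and we use no result of that paper.

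## 2 RELATED WORK

**Estimation with eigenfunctions.** Kessler & Sørensen (1999) built martingale estimating equations from eigenfunctions of a diffusion generator and proved consistency and asymptotic normality. The KoopSDE estimator solves an equation of this kind. The reduction of its error to a martingale, Eq. (5) below, also appears in Anonymous (2027), as do the final steps with Slutsky's lemma and the logarithm.

**Martingale central limit theorems.** The stationary ergodic case is due to Billingsley (1961) and Ibragimov (1963). We borrow two classical devices. The product $\prod(1+ia_l)$ and its logarithmic expansion come from McLeish (1974). Stopping according to accumulated conditional variance goes back to Lévy and is used by Brown (1971). Lemma 4.1 lies within this classical theory (Hall & Heyde, 1980), and we claim no novelty for its statement. Our contribution is to combine the two devices so that large increments need no separate estimate.

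**Chains started at a point.** The quenched CLT for stationary ergodic martingale differences is known; see Derriennic & Lin (2001). The shortest earlier proof we know, and the closest to ours, is in Section 2 of Volný & Woodroofe (2010). They dominate the normalized increments using the maximal ergodic theorem and then apply Lachout's (1985) refinement of McLeish's theorem. We follow them in transferring Birkhoff limits to almost every starting point and in deducing from these limits that the $n$th increment is $o(\sqrt n)$. Barrera et al. (2015) obtain the stronger functional statement from Hopf's theorem and a theorem of Gaenssler & Haeusler (1986). Each of these quenched results contains the main difficulty of Theorem 5.1, so we use none of them.

## 3 PRELIMINARIES AND DISCUSSIONS

### 3.1 Problem Setting

Let $Y_l=X_{l\tau}$ be the sampled chain and let $\mathcal F_l=\sigma(Y_0,\dots,Y_l)$. Write $\mathbb P_x$ for its law when $Y_0=x$, and $\mathbb P_\mu=\int\mathbb P_x\,\mu(dx)$ for its stationary law. The chain is *ergodic with respect to $\mu$* if every shift-invariant event has $\mathbb P_\mu$-probability $0$ or $1$. Appendix A checks that the other customary definitions imply this one.

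### 3.2 Stochastic Koopman Operator

Put $(\mathcal K^\tau f)(x)=\mathbb E_x f(Y_1)$. Fix a real measurable function $\phi$, nonzero in $L^2(\mu)$, and a real number $\lambda$ such that

$$\mathcal K^\tau\phi=\nu\phi\quad\mu\text{-a.e.},\qquad \nu:=e^{\lambda\tau}. \tag{2}$$

The estimators are

$$\widehat\nu_n=\frac{\sum_{l=1}^n\phi(Y_{l-1})\phi(Y_l)}{\sum_{l=1}^n\phi^2(Y_{l-1})},\qquad \widehat\lambda_n=\tau^{-1}\ln\widehat\nu_n. \tag{3}$$

Each is set to $0$ when its formula is undefined. The proof shows that this almost surely happens for only finitely many $n$.

### 3.3 Standard Tools

We use three textbook results (Billingsley, 1995).

**Birkhoff's theorem.** If the chain is ergodic and $\mathbb E_\mu|g(Y_0,Y_1)|<\infty$, then $\mathbb P_\mu$-almost surely

$$\frac1n\sum_{l=1}^n g(Y_{l-1},Y_l)\longrightarrow\mathbb E_\mu\, g(Y_0,Y_1). \tag{4}$$

Since $\mathbb P_\mu=\int\mathbb P_x\,\mu(dx)$, an event of $\mathbb P_\mu$-probability one has $\mathbb P_x$-probability one for $\mu$-almost every $x$. This applies in particular to Eq. (4).

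**Lévy's continuity theorem.** If $\mathbb E e^{itZ_n}\to\mathbb E e^{itZ}$ for all real $t$, then $Z_n\xrightarrow{d}Z$.

**Slutsky's lemma.** If $Z_n\xrightarrow{d}Z$, and $C_n\to c$ and $R_n\to0$ in probability with $c$ constant, then $C_nZ_n+R_n\xrightarrow{d}cZ$.

## 4 METHODOLOGY

The proof has two stages. We first write the estimation error in terms of a martingale, and then compute the limiting characteristic function of that martingale.

### 4.1 Rewriting the Estimation Error

Define

$$\xi_l=\phi(Y_{l-1})\big[\phi(Y_l)-\nu\phi(Y_{l-1})\big],\qquad M_n=\sum_{l=1}^n\xi_l,\qquad S_n=\frac1n\sum_{l=1}^n\phi^2(Y_{l-1}).$$

Whenever $S_n>0$, Eq. (3) gives

$$\widehat\nu_n-\nu=\frac{M_n}{nS_n}. \tag{5}$$

Consistency will follow from the averages of $\phi^2(Y_{l-1})$ and $\xi_l$. Normality will follow from the averages of $\xi_l^2$ and its conditional mean.

### 4.2 Obtaining the Gaussian Limit from Two Averages

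The following lemma holds on any filtered probability space. Throughout, $\mathcal N(0,0)$ denotes the point mass at zero.

**Lemma 4.1.** *Let $(\xi_l)_{l\ge1}$ be real square-integrable martingale differences for a filtration $(\mathcal F_l)_{l\ge0}$. Put $M_n=\xi_1+\dots+\xi_n$ and $w_l=\mathbb E[\xi_l^2\mid\mathcal F_{l-1}]$. Suppose that, for a constant $q\in[0,\infty)$,*

$$\frac1n\sum_{l=1}^n\xi_l^2\to q\qquad\text{and}\qquad\frac1n\sum_{l=1}^n w_l\to q\qquad\text{almost surely}. \tag{6}$$

*Then $M_n/\sqrt n\xrightarrow{d}\mathcal N(0,q)$.*

*Proof.* See Appendix B.1.

Both limits in Eq. (6) are almost-sure statements. They therefore pass to a fixed initial state with no further work.

**Remark 1.** McLeish stops his product once the *observed* sum of squares has crossed a level. The increment that causes the crossing stays in the product, which is why his theorem needs a moment condition on the largest increment. The sum $w_1+\dots+w_l$ is already known at time $l-1$, so we can stop *before* it crosses. No overshoot is left to estimate.

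**Remark 2.** The first limit in Eq. (6) is not enough alone. Take independent variables $\xi_l$ equal to $1-2^l$ with probability $2^{-l}$ and to $1$ otherwise. They are centered, and almost surely they equal $1$ from some index on. The first limit then holds with $q=1$, but $M_n/\sqrt n\to\infty$.

## 5 THEORETICAL ANALYSIS

We now state Theorem 5.2 of Anonymous (2027), omitting the index of the eigenfunction.

**Theorem 5.1.** *Let the chain $(Y_l)$ be ergodic with respect to $\mu$, and let $\phi\in L^2(\mu)$ be a nonzero real function satisfying Eq. (2).*

*(a) For $\mu$-almost every $x$,*

$$\widehat\nu_n\to e^{\lambda\tau}\qquad\text{and}\qquad\widehat\lambda_n\to\lambda\qquad\mathbb P_x\text{-almost surely}.$$

*(b) Assume also that $\phi\in L^4(\mu)$, and put*

$$s^2=\int\phi^2\,d\mu,\qquad q=\int\phi^2\big[\mathcal K^\tau(\phi^2)-e^{2\lambda\tau}\phi^2\big]\,d\mu.$$

*Then $s^2>0$ and $0\le q<\infty$. For $\mu$-almost every $x$, under $\mathbb P_x$,*

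$$\sqrt n\,\big(\widehat\nu_n-e^{\lambda\tau}\big)\xrightarrow{d}\mathcal N\!\left(0,\frac{q}{s^4}\right),\qquad \sqrt n\,\big(\widehat\lambda_n-\lambda\big)\xrightarrow{d}\mathcal N\!\left(0,\frac{q}{\tau^2e^{2\lambda\tau}s^4}\right).$$

*Proof.* See Appendix B.2.

Integrating over $x$ gives the same conclusions for any initial law absolutely continuous with respect to $\mu$, including $\mu$ itself. The fourth moment is used only to show that $q$ is finite, so part (b) holds for every $L^2$ eigenfunction with $q<\infty$.

## 6 CONCLUSION

The limit theory of the KoopSDE eigenvalue estimator follows from four ergodic averages and one stopped product. Stopping by conditional variance removes the estimate on large increments that earlier proofs require, and it makes the Gaussian limit short enough to prove directly.

**Future work.** Like the original, Theorem 5.1 concerns an exact eigenfunction. An eigenfunction learned from the same trajectory need not produce martingale differences, so that case calls for a further argument.

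## A SUPPLEMENTARY DISCUSSION OF ERGODICITY

The KoopSDE paper does not fix a definition of ergodicity. The following standard argument shows that our choice loses no generality. It is not otherwise used.

Call a measurable set $B$ invariant if $\mathcal K^\tau\mathbf 1_B=\mathbf 1_B$ $\mu$-almost everywhere. One common definition requires $\mu(B)\in\{0,1\}$ for every such set. The stationary chain almost surely never crosses between $B$ and its complement. Hence this requirement follows from positive Harris recurrence, and also from convergence of the transition probabilities to $\mu$ in total variation.

The requirement in turn implies the definition in Section 3.1. Let $A$ be a shift-invariant event and put $h(x)=\mathbb P_x(A)$. By the Markov property and martingale convergence,

$$h(Y_l)=\mathbb P_\mu(A\mid\mathcal F_l)\to\mathbf 1_A\quad\text{in }L^1.$$

By stationarity, $\mathbb E_\mu|h(Y_l)-\mathbf 1_A|$ does not depend on $l$, so it is zero. Thus $h(Y_0)=h(Y_1)=\mathbf 1_A$ almost surely. The set $B=\{h=1\}$ is therefore invariant, and $\mathbb P_\mu(A)=\mu(B)\in\{0,1\}$.

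## B THEORETICAL PROOF

### B.1 Proof of Lemma 4.1

Fix $t\in\mathbb R$. For each $n$ and $1\le l\le n$, define

$$a_l=\frac{t\,\xi_l}{\sqrt n}\,\mathbf 1\{w_1+\dots+w_l\le(q+1)n\},\qquad b_l=\mathbb E[a_l^2\mid\mathcal F_{l-1}],\qquad T_n=\prod_{l=1}^n(1+ia_l).$$

The indicator is $\mathcal F_{l-1}$-measurable and nonincreasing in $l$. Hence $\mathbb E[a_l\mid\mathcal F_{l-1}]=0$ and $\sum_l b_l\le t^2(q+1)$.

**Moments of the product.** The positive adapted factors $(1+a_l^2)/(1+b_l)$ have conditional mean one, so their product has mean one. Since $\prod_l(1+b_l)\le e^{t^2(q+1)}$,

$$\mathbb E|T_n|^2=\mathbb E\prod_{l=1}^n(1+a_l^2)\le e^{t^2(q+1)}\;\mathbb E\prod_{l=1}^n\frac{1+a_l^2}{1+b_l}=e^{t^2(q+1)}. \tag{7}$$

The factors $1+ia_l$ also have conditional mean one, and their partial products are bounded in modulus by $|T_n|$. Successive conditioning therefore gives $\mathbb ET_n=1$.

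**Pathwise behavior of the product.** Fix a path on which Eq. (6) holds. By the second limit, all $n$ indicators equal one when $n$ is large, and then $\sum_l a_l=tM_n/\sqrt n$. By the first limit, $\sum_l a_l^2\to t^2q$. The first limit also gives $\xi_n^2/n\to0$, and hence $\max_{l\le n}\xi_l^2/n\to0$. It follows that

$$\sum_l|a_l|^3\le\max_l|a_l|\,\sum_l a_l^2\to0.$$

For real $a$, the function $\log(1+ia)-ia-a^2/2$ vanishes at $0$ and has derivative $-ia^2/(1+ia)$, so its modulus is at most $|a|^3/3$. Summing over $l$ gives $T_n=\exp\big(itM_n/\sqrt n+t^2q/2+o(1)\big)$. Thus

$$D_n:=T_n-e^{t^2q/2}\,e^{itM_n/\sqrt n}\longrightarrow0\qquad\text{almost surely}.$$

**Taking expectations.** By Eq. (7), the sequence $(D_n)$ is bounded in $L^2$ and therefore uniformly integrable. Consequently

$$1-e^{t^2q/2}\,\mathbb E\,e^{itM_n/\sqrt n}=\mathbb ED_n\longrightarrow0.$$

Since $t$ was arbitrary, Lévy's continuity theorem proves the lemma. ∎

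### B.2 Proof of Theorem 5.1

**Part (a).** We have $s^2=\int\phi^2d\mu>0$ because $\phi$ is nonzero. Under $\mathbb P_\mu$, the variable $\xi_1$ is a product of two $L^2$ variables, so it is integrable. Its mean is $\int\phi\,(\mathcal K^\tau\phi-\nu\phi)\,d\mu=0$. By Eq. (4), for $\mu$-almost every $x$,

$$S_n\to s^2\qquad\text{and}\qquad M_n/n\to0\qquad\mathbb P_x\text{-almost surely}.$$

Eq. (5) gives $\widehat\nu_n\to\nu>0$, and hence $\widehat\lambda_n\to\lambda$.

**Part (b).** Let $G$ be the set of states $y$ at which $\mathcal K^\tau(\phi^2)(y)<\infty$ and $\mathcal K^\tau\phi(y)=\nu\phi(y)$. Then $\mu(G)=1$. For $y\in G$, the variable $\phi(Y_1)$ has mean $\nu\phi(y)$ under $\mathbb P_y$, so

$$\mathbb E_y\xi_1=0,\qquad W(y):=\mathbb E_y\xi_1^2=\phi^2(y)\big[\mathcal K^\tau(\phi^2)(y)-\nu^2\phi^2(y)\big]. \tag{8}$$

Thus $q=\int W\,d\mu=\mathbb E_\mu\xi_1^2\ge0$. This number is finite because, under $\mathbb P_\mu$, the variable $\xi_1$ is a product of two $L^4$ variables.

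For $\mu$-almost every $x$, the following hold together with the limits in part (a).

1. $\mathbb P_x(Y_l\in G\text{ for all }l)=1$, because this event has $\mathbb P_\mu$-probability one.
2. $\mathbb E_x\xi_l^2<\infty$ for all $l$, because $\int\mathbb E_x\xi_l^2\,\mu(dx)=q$.
3. The averages of $\xi_l^2$ and of $W(Y_{l-1})$ both tend to $q$, $\mathbb P_x$-almost surely, by Eq. (4).

Fix such an $x$. By items 1 and 2, Eq. (8), and the Markov property, the $\xi_l$ are square-integrable martingale differences under $\mathbb P_x$, with $w_l=W(Y_{l-1})$. Item 3 is then Eq. (6), so Lemma 4.1 gives $M_n/\sqrt n\xrightarrow{d}\mathcal N(0,q)$. By Eq. (5) and Slutsky's lemma,

$$\sqrt n\,(\widehat\nu_n-\nu)\xrightarrow{d}\mathcal N(0,q/s^4).$$

Finally, $\widehat\nu_n\to\nu$ almost surely and the logarithm is differentiable at $\nu$. We can therefore write $\widehat\lambda_n-\lambda=C_n(\widehat\nu_n-\nu)$ with $C_n\to1/(\tau\nu)$ almost surely. A second application of Slutsky's lemma gives

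$$\sqrt n\,(\widehat\lambda_n-\lambda)\xrightarrow{d}\mathcal N\!\left(0,\frac{q}{\tau^2e^{2\lambda\tau}s^4}\right).\qquad∎$$
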